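# The Nyquist Density of Product Random Features: Optimality among Separable Spaces and Horn's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product random feature network draws frequencies separately for groups of variables, such as space and time, and uses all products of the resulting features. We determine the exact high-frequency approximation error of such networks on any bounded domain whose boundary has measure zero. The error is governed by a quantity $R_\Omega$, defined through the rank of generic tensors, which replaces Landau's density count. Random cosine features with uniformly distributed frequencies are asymptotically optimal among all tensor product spaces with the same factor dimensions. Above the resulting threshold, they reach spectral accuracy with polynomially bounded weights, and so does the penalized physics-informed solver. On the space-time region between two monotone curves, the threshold is given by Horn's problem on the eigenvalues of sums of Hermitian matrices. We compute it for cylinders, cones, balls and moving intervals. On a staircase of four squares, Landau's density is attained only for a discrete series of ratios $N_x/N_t$ and its limit.

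## 1. Introduction

Random feature solvers fix the hidden weights of a shallow network and fit the output layer to a differential equation. Chen, Liao and Zhong [1] proposed the product form

$$u(x,t)=\sum_{j=1}^{N_x}\sum_{l=1}^{N_t}c_{jl}\cos(\omega_j\cdot x+\vartheta_j)\cos(\xi_l t+\vartheta'_l)$$

as a remedy for spectral bias. In their experiment it outperformed independent space-time features at the same total count. Their error bounds concern independent features and have the Monte Carlo rate. Three questions remain. How large must $N_x$ and $N_t$ be to resolve a given frequency band? Does the product structure itself help? Could better factors be designed?

For unstructured trial spaces, the benchmark is Landau's count [2]: on a domain $\Omega$, one needs $|\Omega|$ functions per unit volume of frequency space. For product spaces there are two natural guesses, Landau's count for $\Omega$ and the count for its bounding box. We show that neither is correct in general, and we find the correct one.

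The contributions are the following.

* **(I)** We prove a lower bound for the error of every tensor product space, whatever its factors and coefficients (Theorem 3.3).
* **(II)** We find the limiting error of product random features for general sampling densities (Theorem 3.5). With uniform densities, it equals the lower bound.
* **(III)** Above the threshold, we prove superalgebraic accuracy in all Sobolev norms, and convergence of the physics-informed solver (Theorem 3.7 and Corollary 3.8).
* **(IV)** For regions between monotone curves, we identify the limiting error with an extremal problem for sums of Hermitian matrices (Theorem 3.11).

Section 2 sets up the model and states the algebraic results that we use. Section 3 contains the theorems and their proofs, Section 4 works out examples, and Section 5 concludes.

### 1.1. Related Work

Random Fourier features are due to Rahimi and Recht [3]. Separated space-time features also appear in Chen, E and Luo [4]. Ming and Yu [5] prove spectral convergence for independent features in several dimensions, with logarithmic oversampling and unspecified constants. Chen, Luo and Peng [6] give upper and lower bounds for linear PDEs through the eigenvalues of a kernel operator. Gröchenig and Bass [7] study random sampling of bandlimited functions in several variables. These works do not give a sharp density for product features.

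Generic ranks of families of tensors are studied in coding and rigidity theory under the name *tensor matroid* [8]. Lemma 3.1 uses the folded Wronskian of Guruswami and Kopparty [9]. The principle that the associated codes imitate random codes, including in tensor constructions, is developed by Brakensiek, Chen, Dhar and Zhang [10]. The idea of controlling small singular values by a nonzero integer determinant comes from Lück [11]. Lemma 3.10 is a short consequence of classical representation theory, close to the tangent space criterion in Belkale's proof of Horn's conjecture [12], and we claim no novelty for it. What is new here is that these algebraic ranks govern the approximation problem exactly, and that random frequencies attain them stably.

### 1.2. Notation

We split the variables into $m$ blocks, $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. A vector of $m$ scalars acts on $\mathbb R^d$ block by block. This applies in particular to the signs $\sigma\in\Sigma=\{\pm1\}^m$.

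A *domain* is a nonempty bounded open set whose boundary has measure zero. It need not be connected. We write $|\cdot|$ for volume or cardinality, $[n]=\{1,\dots,n\}$, $e_\eta(x)=e^{2\pi i\eta\cdot x}$, and $\Pi_H$ for the orthogonal projection onto $H$. The symbol $O(k^{-\infty})$ means $O(k^{-M})$ for every $M$. Constants $c,C>0$ may change from line to line.

## 2. Background

### 2.1. Product Random Features

Fix a domain $\Omega\subset\mathbb R^d$ and a band $B=B_1\times\dots\times B_m$, where $B_i=-B_i$ is a domain in $\mathbb R^{d_i}$. Targets have frequencies in $kB$, and $k\to\infty$. The error of a set $X\subset L^2(\Omega)$ is its mean relative squared error on plane waves,

$$\mathcal E_k(X)=\frac1{|\Omega|\,|kB|}\int_{kB}\operatorname{dist}_{L^2(\Omega)}(e_\eta,X)^2\,d\eta .$$

Let $\rho_i$ be an even probability density on $\mathbb R^{d_i}$ that is continuous and positive on $B_i$. In block $i$, draw $N_i\sim\alpha_ik^{d_i}$ features $\cos(2\pi\omega\cdot x_i+\vartheta)$. Here $\alpha_i>0$, $\omega/k$ has density $\rho_i$, and $\vartheta$ is uniform on $[0,2\pi]$. All draws are independent. The *local density* of frequencies near $k\xi$ is

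$$a(\xi)=\big(\alpha_1\rho_1(\xi_1),\dots,\alpha_m\rho_m(\xi_m)\big).$$

The network uses all $N=\prod N_i$ products $\phi_1,\dots,\phi_N$ of one feature from each block. Put

$$Sc=\sum_l c_l\phi_l,\qquad X_L=\{Sc:\ c\in\mathbb C^N,\ \|c\|_2\le L\}.$$

The case $m=1$ is the usual model with independent features, and $m=2$ is the model of [1].

To each feature in a block we attach two *marked points*, $(\omega,e^{i\vartheta})$ and its mirror $(-\omega,e^{-i\vartheta})$. A choice $(\lambda,\zeta)$ of one marked point in each block gives the product feature

$$\phi=2^{-m}\sum_{\sigma\in\Sigma}\zeta^\sigma e_{\sigma\lambda},\qquad \zeta^\sigma=\prod_i\zeta_i^{\sigma_i}. \tag{2.1}$$

### 2.2. Ranks of Patterns

A *pattern* is a finite set $D\subset I_1\times\dots\times I_m$. For $A\in\mathbb N^m$, let $r_D(A)$ be the maximum of

$$\dim\operatorname{span}\{u^1(j_1)\otimes\dots\otimes u^m(j_m):j\in D\} \tag{2.2}$$

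over all maps $u^i:I_i\to\mathbb C^{A_i}$. Generic maps attain this maximum.

When $I_i=\mathbb Z^{d_i}$, a map is *of Fourier type* if it has the form $j\mapsto(z_1^j,\dots,z_{A_i}^j)$ with nodes $z_l\in(\mathbb C\setminus\{0\})^{d_i}$. Let $r^F_D(A)\le r_D(A)$ be the maximum of (2.2) over such maps.

The rank $r_D(A)$ is nondecreasing in $D$ and $A$. Adding a point to $D$ raises it by at most $1$. Adding $1$ to $A_i$ raises it by at most $\prod_{l\ne i}A_l$.

If $D\subset\mathbb N^m$ is closed under decreasing coordinates, then

$$r_D(A)=\big|D\cap([A_1]\times\dots\times[A_m])\big|. \tag{2.3}$$

Indeed, for a generic $u^i$ the first $A_i$ vectors form a basis, and the later ones can be expanded in it.

### 2.3. Weyl Modules and Horn's Problem

Let $I,J$ be finite sets indexing columns and rows. For $D\subset I\times J$, put $w_D=\bigwedge_{(i,j)\in D}\mathbf e_i\otimes\mathbf e_j$. We identify a partition $\nu$ with its Young diagram. The Littlewood–Richardson coefficients are denoted by $c^\lambda_{\mu\nu}$. We use three published results.

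**(F1)** [13] Under $GL(\mathbb C^I)\times GL(\mathbb C^J)$, the exterior algebra of $\mathbb C^I\otimes\mathbb C^J$ is the direct sum of the inequivalent irreducible modules $\mathbb S_{\nu'}\mathbb C^I\otimes\mathbb S_\nu\mathbb C^J$. Here $\nu$ ranges over the diagrams that fit in $I\times J$, and $\nu'$ is the transpose. The summand indexed by $\nu$ is generated by $w_\nu$.

**(F2)** [14] For a skew diagram $D=\lambda/\mu$, the $GL(\mathbb C^J)$-module generated by $w_D$ is the span of the tensors $\bigotimes_i\bigwedge_{j:(i,j)\in D}v_j$ with $v_j\in\mathbb C^J$. This is the skew Weyl module, and it contains $\mathbb S_\nu\mathbb C^J$ with multiplicity $c^\lambda_{\mu\nu}$.

**(F3)** (Klyachko and Knutson–Tao; see [15].) For partitions with at most $p$ parts, $c^\lambda_{\mu\nu}>0$ if and only if there are Hermitian $p\times p$ matrices with spectra $\mu$ and $\nu$ whose sum has spectrum $\lambda$. The triples of decreasingly ordered real spectra that occur form a rational polyhedral convex cone. The same statements hold for tensor products and sums with more than two terms.

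## 3. Main Results

### 3.1. The Resolved Volume

We first show that a generic factor can be replaced by one of Fourier type with almost no loss of rank.

**Lemma 3.1.** *Let $I\subset\mathbb Z^n$ be finite. For $j\in I$, let $u(j)\in\mathbb C^A$ and let $M_j$ be a subspace of a space $E$ of dimension $e$. For every integer $s>e$, there is a map $v:\mathbb Z^n\to\mathbb C^{s^nA}$ of Fourier type such that*

$$\dim\sum_{j\in I}\ \sum_{l\in\{0,\dots,s-1\}^n}v(sj+l)\otimes M_j\ \ge\ s^n\dim\sum_{j\in I}u(j)\otimes M_j-e^2|I|s^{n-1}.$$

*Proof.* Let $q=(q_1,\dots,q_n)$ consist of distinct primes, so that the numbers $q^j$, $j\in\mathbb Z^n$, are distinct. Take $v(j)=((q^j)^t)_{0\le t<s^nA}$.

The annihilator $K$ of the sum on the left consists of the polynomials $g:\mathbb C\to E^*$ of degree less than $s^nA$ such that $g(q^{sj+l})\in M_j^\perp$ for all $j,l$. We bound $\dim K$.

For a subspace $U\subset E^*$, set

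$$\gamma(U)=\sum_{j\in I}\dim\big((U+M_j^\perp)/M_j^\perp\big)\le e|I|.$$

Let $r=\dim\sum_j u(j)\otimes M_j$. The annihilator of this sum consists of the linear maps $G:\mathbb C^A\to E^*$ with $Gu(j)\in M_j^\perp$. On maps with range in $U$, these are at most $\gamma(U)$ linear conditions. Hence

$$A\dim U-\gamma(U)\le Ae-r. \tag{3.1}$$

Suppose that $g\in K$ has degree at most $t$. Let $U'$ be spanned by $U$ and the values of $g$, and put $p=\dim U'/U$. We claim that

$$(s-e)s^{n-1}\big(\gamma(U')-\gamma(U)\big)\le pt. \tag{3.2}$$

We may assume $p\ge1$. The reduction $\bar g:\mathbb C\to U'/U$ has linearly independent components. Choose a basis in which they have distinct degrees, and put

$$\Delta(y)=\det\big[\bar g(y),\bar g(q_1y),\dots,\bar g(q_1^{p-1}y)\big].$$

The leading coefficient of $\Delta$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. Thus $\Delta\ne0$, and $\deg\Delta\le pt$.

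At $y=q^{sj+l}$ with $l_1<s-e$, every column lies in $(U'\cap(U+M_j^\perp))/U$. This subspace has codimension $\dim(U'+M_j^\perp)-\dim(U+M_j^\perp)$, and $\Delta$ vanishes at $y$ to at least that order. Counting zeros proves (3.2).

Now let $U_t$ be spanned by the values of all $g\in K$ of degree at most $t$. Put $U_{-1}=0$, $p_t=\dim U_t/U_{t-1}$ and $U=U_{s^nA-1}$. The coefficient of $y^t$ in such a $g$ lies in $U_t$. Therefore

$$\dim K\le\sum_{t<s^nA}\dim U_t=s^nA\dim U-\sum_t tp_t .$$

Adding the polynomials one at a time and using (3.2) gives $\sum_t tp_t\ge(s-e)s^{n-1}\gamma(U)$. Together with (3.1), this yields

$$\dim K\le s^n(Ae-r)+e^2|I|s^{n-1}.$$

The ambient dimension is $s^nAe$, so the lemma follows. ∎

For $\mathbf T\in(0,\infty)^m$ and $a\in(0,\infty)^m$, write

$$\Omega_{\mathbf T}=\{j\in\mathbb Z^d:j/\mathbf T\in\Omega\},\qquad v(\mathbf T)=\prod_iT_i^{d_i},\qquad a_{\mathbf T}=\big(\lfloor a_iT_i^{d_i}\rfloor\big)_i .$$

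**Theorem 3.2.** *As $\min_iT_i\to\infty$, the following limits exist and agree:*

$$R_\Omega(a):=\lim\frac{r_{\Omega_{\mathbf T}}(a_{\mathbf T})}{v(\mathbf T)}=\lim\frac{r^F_{\Omega_{\mathbf T}}(a_{\mathbf T})}{v(\mathbf T)} .$$

*Proof.* Let $R$ be the upper limit of the first quotient. It suffices to show that the lower limit of the second is at least $R$.

Call $D$ *inner at scale $\mathbf T$* if the cells $(j+[0,1]^d)/\mathbf T$, $j\in D$, lie in $\Omega$. Since $|\partial\Omega|=0$, the largest inner pattern differs from $\Omega_{\mathbf T}$ by $o(v(\mathbf T))$ points. Given $\varepsilon>0$, we can therefore fix $\mathbf T$ and an inner $D$ with $r_D(A)\ge(R-\varepsilon)v(\mathbf T)$, where $A=a_{\mathbf T}$.

To *refine block $i$ by $s$*, replace each index $j_i$ by the indices $sj_i+l$ with $l\in\{0,\dots,s-1\}^{d_i}$. At the same time, replace $T_i$ by $sT_i$ and $A_i$ by $s^{d_i}A_i$. The pattern stays inner, and $A_i\le a_iT_i^{d_i}$ still holds.

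Take maps attaining $r_D(A)$. Apply Lemma 3.1 to the first block, with $M_j$ spanned by the tensors $u^2(j_2)\otimes\dots\otimes u^m(j_m)$ for $(j,j_2,\dots,j_m)\in D$. After a sufficiently large refinement, the first map is of Fourier type and the normalized rank has dropped by at most $\varepsilon$. Treat the other blocks in turn, each time keeping all other maps fixed. We obtain new $\mathbf T,D,A$ with

$$r^F_D(A)\ge\big(R-(m+1)\varepsilon\big)v(\mathbf T).$$

Further refinement of a Fourier map loses nothing. Replace each node $z$ by its $s^{d_i}$ coordinatewise $s$-th roots $y$. Then $y^{sj+l}=z^jy^l$, and for each $z$ the matrix $(y^l)_{y,l}$ is invertible. After a change of basis, the new vector at $sj+l$ is $u^i(j)\otimes\mathbf e_l$. The rank is thus multiplied by $s^{d_i}$.

Finally, given a large $\mathbf T'$, refine block $i$ by $s_i=\lfloor T_i'/T_i\rfloor$. The union of the cells is compact in $\Omega$, and $s_iT_i/T_i'\to1$. Hence the refined pattern is eventually contained in $\Omega_{\mathbf T'}$. The lower limit is therefore at least $R-(m+1)\varepsilon$. ∎

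We call $R_\Omega(a)$ the *resolved volume*. By Section 2.2, it is continuous and nondecreasing in $a$, and

$$R_\Omega(a)\le\min\Big(|\Omega|,\prod_i a_i\Big),\qquad |R_\Omega(a)-R_{\Omega'}(a)|\le|\Omega\triangle\Omega'|. \tag{3.3}$$

The first inequality is an equality when $m=1$. The resolved volume is invariant under translations of $\Omega$, and $R_{s\Omega}((s^{d_i}a_i)_i)=s^dR_\Omega(a)$.

### 3.2. A Lower Bound for Every Product Space

**Theorem 3.3.** *Let $V_i\subset L^2_{\rm loc}(\mathbb R^{d_i})$ be arbitrary subspaces, depending on $k$, with $\dim V_i\le(a_i+o(1))|kB_i|$. Let $V$ be the restriction of $V_1\otimes\dots\otimes V_m$ to $\Omega$. Then*

$$\liminf_{k\to\infty}\mathcal E_k(V)\ge1-\frac{R_\Omega(a)}{|\Omega|}.$$

*More precisely, for every $\varepsilon>0$ and all large $k$, there is a subspace $H\subset L^2(\Omega)$, orthogonal to $V$, such that*

$$\int_{kB}\|\Pi_He_\eta\|^2d\eta\ge\big(|\Omega|-R_\Omega(a)-\varepsilon\big)|kB|,\qquad \sup_{\eta\notin kB}\|\Pi_He_\eta\|=O(k^{-\infty}). \tag{3.4}$$

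*Proof.* Fix $0<\theta<1$ and $h>0$. Let $D$ be the largest inner pattern at scale $(h,\dots,h)$. Choose domains $B_i'\Subset B_i$ with $|B_i'|\ge\theta|B_i|$. Choose $\chi_i\in C_c^\infty((0,1)^{d_i})$ with $\sum_{l\in\mathbb Z^{d_i}}|\chi_i(x-\theta l)|^2=\theta^{-d_i}$. The functions

$$h^{d_i/2}\chi_i(hx_i-j_i)\,e_n(x_i),\qquad j_i\in\mathbb Z^{d_i},\quad n\in(h/\theta)\mathbb Z^{d_i}\cap kB_i',$$

are orthonormal. For each $j_i$, there are $s_i\sim(\theta/h)^{d_i}|kB'_i|$ of them.

Let $G\subset L^2(\Omega)$ be spanned by their products with $j\in D$, and put $H=G\cap V^\perp$. Each such product is supported in a cell inside $\Omega$. Its inner product with an elementary tensor of $V$ therefore factors over the blocks.

It follows that the codimension of $H$ in $G$ is a rank of the form (2.2), with $A_i=\dim V_i$. The pattern is $D$ with each index of block $i$ repeated $s_i$ times. A copy of this pattern lies in $\Omega_{\mathbf T}$, where $T_i=h\lceil s_i^{1/d_i}\rceil$. Theorem 3.2 now gives

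$$\dim H\ge\big(|D|h^{-d}-R_\Omega(\theta^{-d-1}a)-o(1)\big)\,h^d\prod_is_i .$$

For $h$ large and $\theta$ close to $1$, this is at least $(|\Omega|-R_\Omega(a)-\varepsilon/2)|kB|$.

By Plancherel's theorem, $\int_{\mathbb R^d}\|\Pi_He_\eta\|^2d\eta=\dim H$. Outside $kB$, the Fourier transforms of the $O(k^d)$ basis functions of $G$ are $O((k+|\eta|)^{-M})$ for every $M$. This proves (3.4). The first assertion follows because $\operatorname{dist}(e_\eta,V)\ge\|\Pi_He_\eta\|$. ∎

### 3.3. Approximation Error of Product Random Features

The nodes in Lemma 3.1 are far from the unit circle, and that lemma gives no stability. We now transfer the rank statement to random frequencies in a window.

A *window of size $T$* is a product $W=\prod W_i$ of cubes with sides $T_i\in[T,8T]$. We require each $W_i$ to be either disjoint from $-W_i$ or equal to it. Fix $a'\in(0,\infty)^m$ and put $A=a'_{\mathbf T}$. A *standard sample* consists of $2A_i$ marked points in each $W_i$, chosen independently across blocks as follows.

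* If $W_i\cap-W_i=\emptyset$, they are independent, with uniform positions and uniform marks.
* If $W_i=-W_i$, they are $A_i$ such points together with their mirrors.

Suppose that $a'<a(\xi)$ in each coordinate, and that $W/k$ lies in a sufficiently small fixed neighbourhood of $\xi\in B$. Then, for large $k$, there is a coupling under which

$$\mathbb P(\text{the marked points of the network contain the standard sample})\ge1-Ce^{-cT}. \tag{3.5}$$

To see this, fix $a'<a''<a(\xi)$. On $W_i\cup-W_i$, each frequency has density at least $a''_i/N_i$. By thinning, the frequencies contain a binomial number of independent uniform points of this set, with mean $a_i''|W_i\cup-W_i|$. Chernoff's bound gives (3.5).

Let $\Omega'$ be a domain and $D=\Omega'_{\mathbf T}$. Identify $p\in\mathbb C^{\Sigma\times D}$ with the trigonometric polynomials

$$P_\sigma(\eta)=\sum_{j\in D}p_{\sigma,j}\,e^{2\pi i(\sigma\eta)\cdot(j/\mathbf T)},\qquad\sigma\in\Sigma.$$

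Define a matrix $\mathbf M$ by $(\mathbf Mp)_{(\lambda,\zeta)}=\sum_\sigma\zeta^\sigma P_\sigma(\lambda)$. It has one row for each choice of one point per block from the standard sample.

**Lemma 3.4.** *Fix $\Omega'$, $a'$ and $\gamma>0$. There is $c>0$ with the following property for all large $T$ and all $x\in[T^{2/3},T]$. With probability at least $1-e^{-cx^2/T}$, every subspace on which $\|\mathbf Mp\|\le e^{-x}\|p\|$ has dimension at most*

$$2^m\big(|\Omega'|-R_{\Omega'}(a')\big)v(\mathbf T)+\gamma T^d .$$

*Proof.* Put $z_i=e^{2\pi i\lambda_i/T_i}$, coordinatewise. The entries of $\mathbf M$ are $\prod_i(\zeta_iz_i^{j_i})^{\sigma_i}$. They are Laurent monomials in independent uniform variables on the unit circle.

Regard these variables as indeterminates. We claim that $\mathbf M$ then has rank at least $r=2^mr_D^F(A)$. In each block, specialize the sample so that it consists of $A_i$ mirror pairs. In the columns $\sigma_i=\pm1$, the two rows of a pair are

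$$(\zeta z^j,\ \zeta^{-1}z^{-j})\quad\text{and}\quad(\zeta^{-1}z^{-j},\ \zeta z^j).$$

Divide both rows by $\zeta$ and let $\zeta\to\infty$. The full matrix becomes a direct sum of $2^m$ copies of the matrix defining $r_D^F(A)$. Specializations and limits cannot raise the rank, so the claim holds.

Some $r\times r$ minor $\Delta$ is therefore a nonzero Laurent polynomial with integer coefficients. Block $i$ contributes $O(T^{d_i})$ variables. Each occurs in $O(T^{d-d_i})$ rows, with exponents $O(T)$. Lemma A.1 gives, for all sufficiently small $\beta>0$,

$$\mathbb E|\Delta|^{-\beta/T^d}\le\exp\Big(C\beta^2\sum_iT^{2-d_i}\Big)\le e^{C\beta^2T}. \tag{3.6}$$

By Theorem 3.2, the number of columns minus $r$ equals $2^m(|\Omega'|-R_{\Omega'}(a'))v(\mathbf T)+o(T^d)$. If the conclusion fails, then at least $\gamma T^d/2$ of the $r$ largest singular values are at most $e^{-x}$. All singular values are $O(T^d)$, so

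$$\log|\Delta|\le-\tfrac12\gamma xT^d+CT^d\log T\le-\tfrac14\gamma xT^d.$$

By (3.6), this has probability at most $\exp(-\beta\gamma x/4+C\beta^2T)$. Take $\beta$ to be a small multiple of $x/T$. ∎

**Theorem 3.5 (Exact approximation error).** *Let $L_k\to\infty$, with $L_k$ bounded by a power of $k$. Then, in probability,*

$$\mathcal E_k(X_{L_k})\longrightarrow1-\frac1{|\Omega|\,|B|}\int_BR_\Omega(a(\xi))\,d\xi .$$

*In particular, if $\rho_i$ is uniform on $B_i$ and $N_i\sim a_i|kB_i|$, then product random features attain the lower bound of Theorem 3.3.*

*Proof.* **Lower bound.** Consider a set $B^\flat=\prod(Q_i\cup-Q_i)$, where $Q_i\Subset B_i$ is a small cube. Let $\bar a$ be the mean of $a(\xi)$ over $B^\flat$. Let $V_i$ be spanned by the features of block $i$ whose frequencies lie in $k(Q_i\cup-Q_i)$.

By the law of large numbers, Theorem 3.3 applies to $B^\flat$ and $\bar a$ with probability tending to one. It gives a subspace $H$ orthogonal to the products of these features. By (2.1) and (3.4), every other product feature has a projection of norm $O(k^{-\infty})$ onto $H$. Since $N$ and $L_k$ grow at most polynomially,

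$$\operatorname{dist}(e_\eta,X_{L_k})\ge\|\Pi_He_\eta\|-O(k^{-\infty}).$$

Integrate the square over $kB^\flat$. Then sum over finitely many disjoint sets $B^\flat$ that nearly exhaust $B$. By continuity of $R_\Omega$, this gives the lower bound in probability.

**Upper bound.** Since $0\le\mathcal E_k\le1$, it now suffices to prove the upper bound in expectation. Let $H\subset L^2(\Omega)$ now be the spectral subspace of $SS^*$ for the interval $[0,|\Omega|/L_k^2]$. Then $(1-\Pi_H)e_\eta\in X_{L_k}$, so

$$\operatorname{dist}(e_\eta,X_{L_k})\le\|\Pi_He_\eta\|.$$

Fix $0<\gamma<1$ and a domain $\Omega'\Supset\Omega$. Choose a Gevrey cutoff $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$, $\|\chi\|_2^2\ge1-\gamma$ and $|\hat\chi(y)|\le Ce^{-|y|^{3/4}}$.

Fix $\xi\in B$ with all blocks nonzero, put $a'=(1-\gamma)a(\xi)$, and fix a large $T$. Let $W$ be the cube of side $T$ centred at $k\xi$. For large $k$, the cubes $\sigma W$ are disjoint.

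For $f\in L^2(\Omega)$, put $F(\eta)=\int fe_\eta$. Define $Jf=(p_{\sigma,j})_{\sigma\in\Sigma,\,j\in\mathbb Z^d}$ by the Fourier series

$$\chi\Big(\frac{\eta-k\xi}T\Big)F(\sigma\eta)=T^{-d/2}\sum_jp_{\sigma,j}\,e^{2\pi i(\sigma\eta)\cdot j/T},\qquad\eta\in W.$$

Parseval's identity gives $\|J\|\le1$ and

$$\|J\Pi_H\|_{\rm HS}^2=\sum_\sigma\int\chi\Big(\frac{\eta-k\xi}T\Big)^2\|\Pi_He_{\sigma\eta}\|^2d\eta\le2^m|\Omega|T^d. \tag{3.7}$$

Moreover, $|p_{\sigma,j}|\le CT^{d/2}\int_\Omega|f(y)|e^{-|j-Ty|^{3/4}}dy$. Hence the functionals $f\mapsto p_{\sigma,j}$ with $j/T\notin\Omega'$ have norms summing to $O(e^{-cT^{3/4}})$. Let $J'$ be $J$ with these coordinates deleted.

Work on the event in (3.5). For a unit vector $f\in H$, formula (2.1) gives

$$\|\mathbf MJ'f\|\le2^mT^{d/2}\|S^*f\|+O(e^{-cT^{3/4}})\le T^{-1}e^{-T^{2/3}}.$$

The last step holds for $T$ large and then $k$ large, since $\|S^*f\|\le|\Omega|^{1/2}/L_k$.

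Consider the span of the left singular vectors of $J'\Pi_H$ whose singular values exceed $1/T$. On this span, $\mathbf M$ has norm at most $e^{-T^{2/3}}$, so Lemma 3.4 bounds its dimension. The singular values belonging to the span are at most $1$. The remaining ones contribute $O(T^{d-2})$ to the squared Hilbert–Schmidt norm. Using (3.7) on the exceptional events, we obtain

$$\limsup_{T\to\infty}\limsup_{k\to\infty}\frac{\mathbb E\|J\Pi_H\|^2_{\rm HS}}{2^mT^d}\le|\Omega'|-R_{\Omega'}\big((1-\gamma)a(\xi)\big)+\gamma .$$

Now integrate over $\xi\in B$. The bound in (3.7) allows Fatou's lemma for both upper limits. Since $B$ is invariant under $\Sigma$ and $|\partial B|=0$, the identity in (3.7) gives

$$(1-\gamma)\,|\Omega|\,|B|\limsup_{k\to\infty}\mathbb E\,\mathcal E_k(X_{L_k})\le\int_B\Big(|\Omega'|-R_{\Omega'}\big((1-\gamma)a(\xi)\big)+\gamma\Big)d\xi .$$

Let $\gamma\to0$ and $|\Omega'\setminus\Omega|\to0$, and use (3.3). ∎

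**Remark 3.6.** Suppose instead that $N=\prod N_i$ features are drawn independently from $\rho_1\otimes\dots\otimes\rho_m$. Theorem 3.5 with one block gives the same formula, with $\min(|\Omega|,\prod_i a_i(\xi))$ in place of $R_\Omega(a(\xi))$. By (3.3), the product structure never lowers the limiting error. The comparison in [1] changes both the structure and the variances. Our result suggests that the gain observed there comes from the variances.

### 3.4. Spectral Accuracy and the Physics-Informed Solver

A PDE solver needs more than a small mean error. It needs uniform control of derivatives, with enough accuracy to absorb a stability constant that grows with $k$.

**Theorem 3.7.** *Suppose that each $\rho_i$ has a finite moment of some positive order. Suppose also that there are a domain $\Omega'\Supset\Omega$ and $\theta\in(0,1)$ such that*

$$R_{\Omega'}(\theta a(\xi))=|\Omega'|\quad\text{for all }\xi\in B. \tag{3.8}$$

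*Let $B_0\subset B$ be compact. There is $\kappa<\infty$ such that, for all $s,M\in\mathbb N$, the following holds with probability tending to one. For every $u$ with $\|u\|_{L^\infty(\mathbb R^d)}\le1$ and $\operatorname{supp}\hat u\subset kB_0$, there is a vector $c$ with*

$$\|c\|_2\le k^\kappa,\qquad\|u-Sc\|_{H^s(\Omega)}\le k^{-M}.$$

*Proof.* Choose domains $\Omega\Subset\Omega_1\Subset\Omega_2$ and $\delta\in(0,1)$ with $\overline{\Omega_2}+[-2\delta,2\delta]^d\subset\Omega'$. Choose open sets with $B_0\subset B'\Subset B''\Subset B$. Put $T=C_0\log k$, where $C_0$ is fixed below.

Consider tuples $G_\sigma(\eta)=\int g_\sigma e_{\sigma\eta}$ with $g_\sigma\in L^1(\Omega_2)$, and write $|G|=\max_\sigma|G_\sigma|$. Call a point $\eta_0$ *weak* if some such tuple satisfies

$$\sup|G|=|G(\eta_0)|=1,\qquad\Big|\sum_\sigma\zeta^\sigma G_\sigma(\lambda)\Big|\le e^{-T}\ \text{ for all choices }(\lambda,\zeta)\text{ of marked points}.$$

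**Step 1: with probability tending to one, $kB''$ has no weak point.** Fix a unit cube with centre $w\in kB''$. Take $W_i=w_i+[-T/2,T/2]^{d_i}$ if $\|w_i\|_\infty>T$, and $W_i=[-4T,4T]^{d_i}$ otherwise. This is a window whose middle half contains the unit cube. By compactness, (3.5) applies with one of finitely many vectors $a'=\theta a(\xi)$.

Suppose that the cube contains a weak point $\eta_0$. With $n=\lfloor\delta T/(4e)\rfloor$ and $\operatorname{sinc}y=\sin(y)/y$, put

$$\psi(\eta)=\prod_{l=1}^d\operatorname{sinc}^n\big(\delta(\eta_l-\eta_{0,l})/n\big),$$

where $l$ runs over scalar coordinates. If a point of $W$ is shifted by $q\neq0$ periods in one coordinate, the corresponding factor has modulus at most $(e|q|)^{-n}$.

Let $P$ be the periodization of $\psi G$ with periods $\mathbf T$. Then $|P-\psi G|\le Ce^{-n}$ on $W$. By Poisson summation, $P$ is a tuple of trigonometric polynomials as in Section 3.3, with indices $j/\mathbf T\in\overline{\Omega_2}+[-\delta,\delta]^d$. With $\varepsilon=\delta/12$ and $T$ large, its coefficient vector $p$ satisfies

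$$\sup|P|\ge\tfrac12,\qquad\|\mathbf Mp\|_\infty\le e^{-\varepsilon T}.$$

This single vector produces a large subspace on which $\mathbf M$ is small. Let $Q$ be any scalar trigonometric polynomial with frequencies $l/\mathbf T$, where $l\in\{0,\dots,\lfloor hT\rfloor\}^d$ and $h\le\delta$. The indices of $QP$ lie in $\Omega'_{\mathbf T}$, and its samples are those of $P$ multiplied by $Q(\lambda)$. For a small fixed $h$, Lemma A.2 gives

$$\sup|QP|\ge\tfrac12e^{-\varepsilon T/2}\sup|Q|.$$

The supremum norms and Euclidean norms involved differ by powers of $T$. Hence $\mathbf M$ has norm at most $e^{-\varepsilon T/3}$ on the space of all products $QP$. This space has dimension at least $h^dT^d$.

By (3.5), (3.8) and Lemma 3.4, the unit cube contains a weak point with probability at most $Ce^{-cT}$. The constant $c$ does not depend on $C_0$. Choose $C_0>d/c$ and take a union bound over $O(k^d)$ cubes.

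**Step 2: duality.** Regard $S$ as a map into $L^2(\Omega_1)$, and assume that $kB''$ has no weak point. Fix a Schwartz function $\varphi$ with $\varphi(0)=1$ and with spectrum in a sufficiently small ball about $0$. For $f\in L^2(\Omega_1)$, $F(\eta)=\int fe_\eta$ and $y\in kB'$, the tuple

$$G_\sigma(\eta)=F(\sigma\eta)\varphi(\eta-y)$$

is of the kind considered above. It tends to zero at infinity, so $|G|$ attains its maximum.

If the maximum is attained in $kB''$, then $\sup|G|\le Ce^T\|S^*f\|$, by (2.1) and the absence of weak points. Otherwise, the decay of $\varphi$ gives $\sup|G|=O(k^{-\infty})\|f\|$. In both cases,

$$|F(y)|\le Ck^{C_0}\|S^*f\|+O(k^{-\infty})\|f\|,\qquad y\in kB'.$$

Multiply $u$ by a fixed smooth compactly supported cutoff equal to $1$ on $\Omega_1$. The Fourier transform of the product is uniformly bounded, and its integral in modulus outside $kB'$ is $O(k^{-\infty})$. Therefore

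$$\Big|\int uf\Big|\le Ck^{C_0+d}\|S^*f\|+O(k^{-\infty})\|f\|\qquad\text{for all }f\in L^2(\Omega_1).$$

By the Hahn–Banach theorem, there is $c$ with $\|c\|_2\le Ck^{C_0+d}$ and $\|u-Sc\|_{L^2(\Omega_1)}=O(k^{-\infty})$.

By the moment assumption, all frequencies are at most $k^C$ with probability tending to one. Together with Bernstein's inequality for $u$, this bounds $\|u-Sc\|_{H^{2s}(\Omega_1)}$ by a power of $k$. The interior interpolation inequality

$$\|v\|_{H^s(\Omega)}^2\le C\|v\|_{L^2(\Omega_1)}\|v\|_{H^{2s}(\Omega_1)}$$

completes the proof, with $\kappa=C_0+d+1$. ∎

Now let $\mathcal A_k$ be a linear map from $H^s(\Omega)$ to a Hilbert space, collecting the interior, boundary and initial operators of a PDE. Assume polynomial stability and continuity:

$$k^{-q}\|v\|_{L^2(\Omega)}\le\|\mathcal A_kv\|\le k^q\|v\|_{H^s(\Omega)}.$$

Given the data $\mathcal A_ku$, let $c_u$ minimize

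$$\|c\|_2^2+\lambda\|\mathcal A_kSc-\mathcal A_ku\|^2.$$

This is the continuous version of the penalized loss in [1].

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, for every $M$ and with probability tending to one, all $u$ in that theorem satisfy*

$$\|u-Sc_u\|_{L^2(\Omega)}\le k^{q+\kappa}\lambda^{-1/2}+k^{-M}.$$

*Suppose instead that $R_\Omega(a(\xi))<|\Omega|$ for some $\xi\in B$, and that $\lambda$ is bounded by a power of $k$. Then, with probability tending to one, the mean squared error over the solutions $e_\eta$, $\eta\in kB$, stays above a positive constant.*

*Proof.* For the first part, compare the loss of $c_u$ with that of the vector in Theorem 3.7, taken with accuracy $k^{-M-2q}$. Then apply stability.

For the second part, comparison with $c=0$ shows that $\|c_u\|_2$ is bounded by a power of $k$. Apply Theorem 3.5 and the continuity of $R_\Omega(a(\cdot))$. ∎

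**Remark 3.9.** If $\Omega$ is convex, one may take $\Omega'$ to be a slight dilate of $\Omega$. Condition (3.8) then holds as soon as $R_\Omega(\theta a(\xi))=|\Omega|$ on $B$ for some $\theta<1$. The two cases of Corollary 3.8 thus meet at a sharp threshold, the boundary of $\{a:R_\Omega(a)=|\Omega|\}$.

### 3.5. Two Factors and Horn's Problem

Let $m=2$. For a pattern $D\subset I\times J$, let $\mathcal N(D)$ be the set of partitions $\nu$ such that $\mathbb S_\nu\mathbb C^J$ occurs in the $GL(\mathbb C^J)$-module generated by $w_D$. Enlarging the index sets if necessary, we assume $|I|\ge A_1$ and $|J|\ge A_2$.

**Lemma 3.10.** *We have*

$$r_D(A_1,A_2)=\max_{\nu\in\mathcal N(D)}\sum_{j\le A_2}\min(\nu_j,A_1).$$

*Proof.* Let $Z=[A_1]\times[A_2]$. The number $r_D(A)$ is the largest rank of the coordinate projection onto $\mathbb C^Z$, restricted to a subspace $(g\otimes h)\mathbb C^D$ with $g,h$ invertible.

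For a given subspace, this rank is the largest value of $|D'\cap Z|$ over the sets $D'$ at which its Plücker coordinate is nonzero. Let $\mathcal M_D$ be the module generated by $w_D$ under both groups. Then $r_D(A)$ is the largest $|D'\cap Z|$ such that the coordinate indexed by $D'$ does not vanish on $\mathcal M_D$.

By (F1), $\mathcal M_D=\bigoplus_{\nu\in\mathcal N(D)}\mathcal M_\nu$. Hence $r_D(A)=\max_{\nu\in\mathcal N(D)}r_\nu(A)$. Now apply (2.3). ∎

**Theorem 3.11.** *Let $d_1=d_2=1$, and let $g<f$ be bounded nondecreasing functions on $(0,\tau)$. Let $\Omega$ be the interior of*

$$\{(x,t):0<t<\tau,\ g(t)<x<f(t)\}.$$

*Let $F_n$ and $G_n$ be the diagonal matrices with entries $f(j/n)$ and $g(j/n)$, for $0<j<n\tau$. Then*

$$R_\Omega(a,b)=\lim_{n\to\infty}\ \max_\nu\ \frac1n\sum_{j\le bn}\min(\nu_j,a). \tag{3.9}$$

*The maximum is over the spectra $\nu_1\ge\nu_2\ge\cdots$, padded with zeros, of the positive semidefinite matrices of the form $UF_nU^*-G_n$ with $U$ unitary.*

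*Proof.* The maxima are Lipschitz in $a$, uniformly in $n$, and $R_\Omega$ is continuous. We may therefore assume that $a$ is rational. After a translation, we may also assume $g\ge0$.

Fix $n$, and suppose first that $F_n$ and $G_n$ have rational entries. For a sufficiently divisible integer $l$, the spectra of $lF_n$ and $lG_n$ are partitions $\lambda\supset\mu$. By Lemma 3.10 and (F2),

$$r_{\lambda/\mu}(la,\lfloor bn\rfloor)=\max_{\nu:\ c^\lambda_{\mu\nu}>0}\ \sum_{j\le bn}\min(\nu_j,la). \tag{3.10}$$

By (F3), the spectra allowed in (3.9) form a rational polytope. The objective is concave and piecewise linear with rational coefficients, so it has a rational maximizer. Take $l$ divisible also by the denominators of that maximizer. Then (F3) shows that (3.10), divided by $ln$, equals the maximum in (3.9).

Up to the order of its rows, $\lambda/\mu$ differs from $\Omega_{(l,n)}$ by $o(ln)$ points as $l,n\to\infty$. Theorem 3.2 therefore gives (3.9) in the rational case.

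For general entries, note that the maximum does not decrease when $F_n$ increases or $G_n$ decreases. Round the entries outwards and inwards to a rational grid whose mesh tends to zero with $n$. Choose the grid fine enough to preserve $G_n<F_n$. The two resulting maxima enclose the original one, and the preceding argument shows that both tend to $R_\Omega(a,b)$. ∎

**Remark 3.12.** Theorem 3.11 describes the threshold as follows. Product features of densities $(a,b)$ resolve $\Omega$ exactly when the spectrum $g$ can be moved to the spectrum $f$ by a positive perturbation of norm at most $a$ and rank at most $bn$, up to an error $o(n)$ in trace norm. Taking traces gives Landau's condition $ab\ge|\Omega|$. Horn's inequalities supply the remaining conditions.

## 4. Examples

Throughout this section, $a$ is the spatial density and $b$ is the temporal density.

### 4.1. Cylinders, Cones and Balls

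Suppose that the spatial slices $\Omega_t$ are totally ordered by inclusion. After permuting rows and columns, each $\Omega_{\mathbf T}$ is a Young diagram. By (2.3),

$$R_\Omega(a,b)=\int_0^b\min(w^*(s),a)\,ds,$$

where $w^*$ is the decreasing rearrangement of $t\mapsto|\Omega_t|$.

For a cylinder $\mathcal D\times(0,\tau)$, as in [1], this equals $\min(a,|\mathcal D|)\min(b,\tau)$. Each factor must reach its own Nyquist density.

This determines the best Gaussian scale for polynomially bounded weights. Consider an interval factor of length $\ell$, with frequencies up to $K$ cycles per unit length. With $N_i$ centred Gaussian frequencies, the density at $K$ is at most $N_i/(\sqrt{2\pi e}\,K)$. Equality holds when the standard deviation is $K$. The threshold is then $N_i=\sqrt{2\pi e}\,\ell K$, or about $4.13$ features per shortest wavelength. The uniform law needs $2$.

For the wave equation, consider the domain of dependence $\{|x|<1-t,\ 0<t<1\}$ in $n$ space dimensions. The threshold is that of the enclosing cylinder. Product features therefore need $n+1$ times as many coefficients as independent features.

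For the unit ball with $m=d$, order each coordinate by absolute value. Then (2.3) gives

$$R_\Omega(a)=\Big|\Omega\cap\prod_i[-a_i/2,a_i/2]\Big|.$$

Full separation costs a factor $2^d/|\Omega|$, which grows faster than exponentially in $d$.

### 4.2. Linear Transport

Let $\Omega=\{0<t<\tau,\ ct<x<ct+w\}$ be the region swept by an interval of length $w$ moving at speed $c>0$. We claim that, for $b\le\tau$,

$$R_\Omega(a,b)=\min\{ab,\ w\tau,\ wb+cb(\tau-b)\}. \tag{4.1}$$

Here $F_n=G_n+wI$. In (3.9), the first upper bound is immediate, and the second follows from the trace. For the third, use Ky Fan's inequality: the sum of the top $j$ eigenvalues of $UF_nU^*-G_n$ is at most the sum of the top $j$ entries of $F_n$ minus the sum of the bottom $j$ entries of $G_n$.

For the lower bound, $U=I$ gives the constant spectrum $w$. A cyclic permutation gives, up to $O(1/n)$, the value $w+c(\tau-b)$ with multiplicity about $bn$ and the value $w-cb$ elsewhere. By (F3), every convex combination of these two spectra occurs. Give the second the largest weight that keeps the combination nonnegative. This weight tends to $\min(1,w/(cb))$, which proves (4.1).

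Increasing $b$ beyond $\tau$ changes nothing. The region is therefore resolved exactly when

$$a\ge w,\qquad b\ge\min(\tau,w/c),\qquad ab\ge w\tau .$$

Landau's density is attained at every speed, although the area of the bounding box grows linearly in $c$.

### 4.3. A Staircase

Let $\Omega=\bigcup_{l=0}^3(l,l+1)^2$, so that $|\Omega|=4$.

**Proposition 4.1.** *Suppose that $ab=4$. Then $R_\Omega(a,b)=4$ if and only if*

$$\frac ab=1\qquad\text{or}\qquad\frac ab=\Big(\frac{j+1}j\Big)^{\pm2}\ \text{ for some integer }j\ge1 .$$

*Proof.* The four squares share no rows or columns. The Weyl module of the pattern is therefore a tensor product of four rectangular modules. Apply the proof of Theorem 3.11 with the four-term version of (F3). It gives (3.9), with $\nu$ ranging over the spectra of $P_1+\dots+P_4$, where the $P_l$ are orthogonal projections of rank $n$ in $\mathbb C^{4n}$.

Kruglyak, Rabanovich and Samoĭlenko [16] proved that $aI$ is a sum of four orthogonal projections on a nonzero Hilbert space exactly when

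$$a\in\{2\}\cup\{2\pm2/j:j\ge1\}.$$

They also proved that each of these values is realized in finite dimension. Since $a/b=a^2/4$, the positive values correspond to the ratios in the statement.

Suppose that $R_\Omega(a,b)=4$. The sums in (3.9) have trace $4n$. The maximizing sums are therefore within $o(n)$, in trace norm, of $aQ_n$, where $Q_n$ is a projection of rank $bn+o(n)$. In the tracial ultraproduct, we obtain projections with $P_1+\dots+P_4=aQ$ and $Q\neq0$. Each $P_l$ lies below $Q$, so $a$ belongs to the displayed set.

Conversely, take four projections in $\mathbb C^p$ with sum $aI$. Form the direct sum over their four cyclic permutations. Each new projection has rank $n=ap$, and the space has dimension $4p=bn$. Repeating this construction shows that the maximum in (3.9) equals $4$ along the multiples of $n$. ∎

Every horizontal or vertical slice of this domain has length at most $1$. Conditions on the area and the slice lengths would thus allow every ratio between $1/4$ and $4$. They do not determine the threshold.

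## 5. Conclusions

At high frequency, the best possible error of a tensor product space is $1-R_\Omega/|\Omega|$. Random cosine factors with uniformly distributed frequencies attain it on every domain, so designing the factors in advance gains nothing at leading order. The product structure can have a cost. That cost depends on the geometry, and for regions between monotone curves it is determined by Horn's problem.

The results are asymptotic in the frequency, with the dimension fixed. The exponent $\kappa$ in Theorem 3.7 is not explicit, and Corollary 3.8 concerns the continuous loss rather than a finite set of collocation points. Theorems 3.2–3.7 hold for any number of factors, but for three or more factors we have no analogue of the matrix formula (3.9).

## Appendix A. Two Polynomial Inequalities

Integrals in this appendix are over a torus, with Haar probability measure unless another measure is shown.

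**Lemma A.1.** *Let $\Delta\ne0$ be a Laurent polynomial with integer coefficients. Suppose that its exponents in the $l$-th variable lie in an interval of integer length $D_l$. If $s>0$ and $sD_l\le1/2$ for all $l$, then*

$$\int|\Delta|^{-s}\le\exp\Big(Cs^2\sum_lD_l^2\Big),$$

*where $C$ is an absolute constant.*

*Proof.* For $0<\beta\le1/2$ and $|y|\le1$, Parseval's identity gives

$$\int|z-y|^{-\beta}=\sum_{j\ge0}\binom{-\beta/2}j^2|y|^{2j}\le1+C\beta^2,$$

because $|\binom{-\beta/2}j|\le C\beta j^{-3/4}$ for $j\ge1$. Reflection in the unit circle gives the same bound for $|y|>1$.

Factor $\Delta$ in its first variable. Hölder's inequality bounds the integral in that variable by $(1+Cs^2D_1^2)|\Delta_1|^{-s}$, where $\Delta_1$ is the leading coefficient. This coefficient is again a nonzero integer Laurent polynomial, with no larger ranges of exponents. Induction finishes the proof. ∎

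**Lemma A.2.** *Given $C_1,\varepsilon>0$, there is $h>0$ with the following property. If $P$ and $Q$ are polynomials in $d$ variables, of degrees at most $C_1T$ and $hT$ in each variable, then their supremum norms on the torus satisfy*

$$\|PQ\|_\infty\ge e^{-\varepsilon T}\|P\|_\infty\|Q\|_\infty .$$

*Proof.* Normalize both norms to $1$, and fix $0<t<1$. The maximum principle, applied to the reversed polynomial, gives a point $z_0$ whose coordinates have modulus $t$ and for which $|P(z_0)|\ge t^{dC_1T}$.

Let $\varpi$ be the product Poisson measure at $z_0$. By subharmonicity, $\int\log|P|\,d\varpi\ge dC_1T\log t$.

Mahler's inequality [17] bounds the sum of the absolute values of the coefficients of $Q$ by $2^{dhT}\exp\int\log|Q|$. Hence $\int\log|Q|\ge-dhT\log2$. Since $\log|Q|\le0$ and $\varpi$ has density at most $(2/(1-t))^d$,

$$\log\|PQ\|_\infty\ge dC_1T\log t-\Big(\frac2{1-t}\Big)^ddhT\log2 .$$

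Choose $t$ close to $1$, and then $h$ small. ∎
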